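\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\dhead}{d_{\mathrm{h}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sft}{Softmax}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Memorization Capacity of Multi-Head Attention\\ via the Poles of Softmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahdavi, Liao and Thrampoulidis proved that an attention layer with $H$ heads of
dimension $\dhead$ can memorize $H(\min(n,\dhead)-1)+1$ examples of context size $n$,
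under two linear independence assumptions. We give a short, self-contained proof of
their theorem. After the softmax denominators are cleared, the weights may be taken
complex, and then a denominator can vanish. When it does, it erases every other head
from that example. This makes the feature matrix block diagonal apart from one row,
so its rank can be read off. The rank passes to real weights by analyticity. The
argument also shows that almost every choice of key and query weights succeeds.
\end{abstract}

\section{Introduction}

Multi-head attention (MHA) is the component that sets Transformers apart from fully
connected networks. How many arbitrarily labelled examples can one such layer fit
exactly? \citet{mahdavi} showed that $H$ heads suffice for $H(r-1)+1$ examples,
where $r$ is the smaller of the context size and the head dimension.

The form of the bound suggests giving $r-1$ examples to each head. The difficulty is
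interference: every head acts on every example, so tuning a head for its own examples
disturbs all the others. The original proof adds heads one at a time, nearly freezes
the interference by saturating the softmax, and bounds the error that remains.

We make the interference exactly zero. With two heads, the features of an example
have the form $(N_1/D_1,\,N_2/D_2)$, where $D_1,D_2$ are the softmax denominators.
Rescaling does not affect linear independence, so we may use $(N_1D_2,\,N_2D_1)$
instead. If $D_1=0$, this is $(N_1D_2,\,0)$, and the second head has disappeared.
Only complex weights can give $D_1=0$, but a complex point is enough to show that a
determinant is not identically zero. This paper makes two contributions.

\smallskip
\noindent$\bullet$~We prove the theorem of \citet{mahdavi} with the same assumptions
and the same bound. There is no induction over heads, row elimination, saturation
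limit or perturbation estimate.

\smallskip
\noindent$\bullet$~The same proof shows that the key and query weights can be drawn
at random before the data are seen. Only the value weights need to be fitted.

\section{Related Work}

\textbf{Memorization in Transformers.}
The closest work is \citet{mahdavi}, whose proof is the only earlier one of this
theorem that we know. Section~\ref{sec:compare} lists what we take from it.
\citet{bhojanapalli} had studied which attention patterns one head can realize on a
single sequence, and the idea of giving each unit its own group of examples goes back
to \citet{baum}. \citet{dana} store $H\dhead+d$ token associations in an
attention-only model of embedding dimension $d$. Their construction chooses the token
and position embeddings, whereas here the input vectors are given. The results of
\citet{kim2023}, \citet{kajitsuka} and \citet{maddenfox} use feed-forward layers.

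\smallskip
\noindent\textbf{Analytic methods for neural networks.}
Separating neurons by the complex poles of the activation is a classical tool for
identifiability \citep{albertini,fefferman}; see \citet{grohs} for a recent use.
\citet{kim2026} use poles to prove that distinct attention heads are linearly
independent functions of the input. These arguments vary the input of a fixed
network, while ours varies the weights on a fixed training set. Obtaining generic
full rank from one nonzero analytic minor is also standard, and \citet{madden} apply
it to memorization in two-layer networks. Putting heads over a common denominator is
likewise familiar; see, for example, \citet[Proposition~1]{usami}. What we add is the
choice of one complex point at which each head has a pole on exactly its own examples.

\section{Problem Setup}

\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, and $[A;B]$ for $A$ stacked above $B$. The all-ones
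vector is $\ones$, the standard basis vectors are $\delta_i$, and $I_{a\times b}$ is
the rectangular identity matrix. The exponential acts entrywise on vectors, and
$\top$ denotes transposition without conjugation.

\smallskip
Head $h\in[H]$ of an MHA layer has key and query weights
$K_h,Q_h\in\R^{d\times\dhead}$ and value weights $V_h\in\R^{d\times d_v}$. The layer
also has output weights $W_O\in\R^{Hd_v\times d}$ and a read-out
$W_D\in\R^{d\times\dout}$. Each example $t\in[T]$ of a training set consists of a
context $E_t\in\R^{n\times d}$, a query $e_t\in\R^d$ and a label $y_t\in\R^{\dout}$.
On this example the layer computes
\begin{align}
z_{t,h}&=E_t^\top\sft\big(E_tK_hQ_h^\top e_t\big)\in\R^d,\qquad h\in[H],\label{eq:z}\\
\hat y_t&=W_D^\top W_O^\top\big[V_1^\top z_{t,1};\dots;V_H^\top z_{t,H}\big].\label{eq:y}
\end{align}
The layer \emph{memorizes} the training set if $\hat y_t=y_t$ for every $t\in[T]$.

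\section{Main Results}

We use the two assumptions of \citet{mahdavi}.

\begin{definition}[Kruskal rank]
A family of vectors has Kruskal rank at least $k$ if any $k$ or fewer of its members
are linearly independent.
\end{definition}

\begin{assumption}\label{asm:q}
The family $e_1,\dots,e_T$ has Kruskal rank at least $n$.
\end{assumption}

\begin{assumption}\label{asm:c}
Each of $E_1,\dots,E_T$ has rank $n$.
\end{assumption}

\begin{theorem}[\citealp{mahdavi}]\label{thm:main}
Let $H,\dhead,\dout\ge1$, let $d,d_v\ge\dout$, and let $1\le n<d$. Put
$r=\min(n,\dhead)$. Every training set that satisfies Assumptions~\ref{asm:q}
and~\ref{asm:c} and has size $T\le H(r-1)+1$ is memorized by some choice of real
weights.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We need one standard fact. A function on $\C^m$ is \emph{entire} if it is the sum of
an everywhere convergent power series. All the functions to which we apply the fact
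are polynomials in the coordinates and in exponentials of linear forms.

\begin{lemma}\label{lem:entire}
If each of finitely many entire functions is nonzero somewhere in $\C^m$, then they
are all nonzero at some common point of $\R^m$.
\end{lemma}

\begin{proof}
A product of nonzero power series is nonzero, as one sees by multiplying their
lowest-degree parts. So some partial derivative of the product, of order zero or
more, is nonzero at the origin. It can be computed along real directions, so the
product does not vanish on all of $\R^m$.
\end{proof}

Let $Z\in\R^{T\times Hd}$ be the matrix whose row $t$ consists of the $H$ blocks
$z_{t,1}^\top,\dots,z_{t,H}^\top$. We first make its rows independent, and then solve
for the labels.

\medskip
\noindent\emph{Step 1. The rank of $Z$.}

\begin{proposition}\label{prop:rank}
In the setting of Theorem~\ref{thm:main}, some real key and query weights give
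$\rank Z=T$.
\end{proposition}

\noindent$\bullet$~\emph{Sub-step 1.A. Fix the query weights.}
All heads use the same real matrix $Q_h=Q$. We choose it so that any $r$ or fewer of
the vectors $q_t=Q^\top e_t$ are independent. This is possible by
Lemma~\ref{lem:entire}: the Gram determinant of each such subfamily is a polynomial
in $Q$, and it is not identically zero because, by Assumption~\ref{asm:q} and
$r=\min(n,\dhead)$, some $Q^\top$ sends those queries to distinct standard basis
vectors. Consequently,
\begin{equation}\label{eq:free}
\text{any $r$ or fewer of the vectors $Kq_t$ can be prescribed by choosing }
K\in\C^{d\times\dhead}.
\end{equation}
Equation~\eqref{eq:z} now reads $z_{t,h}=N_t(K_hq_t)/D_t(K_hq_t)$, where
\[
N_t(w)=E_t^\top\exp(E_tw),\qquad D_t(w)=\ones^\top\exp(E_tw)\qquad(w\in\C^d).
\]

\noindent$\bullet$~\emph{Sub-step 1.B. Place the poles of one head.}

\begin{claim}\label{clm:head}
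For every $G\subseteq[T-1]$ with $|G|\le r-1$, there is $K\in\C^{d\times\dhead}$ such
that
\begin{enumerate}
\item[(i)] for $t\in[T]$, we have $D_t(Kq_t)=0$ if and only if $t\in G$;
\item[(ii)] the vectors $N_t(Kq_t)$, $t\in G\cup\{T\}$, are linearly independent
over $\C$.
\end{enumerate}
\end{claim}

\begin{proof}
By Assumption~\ref{asm:c}, $E_t$ maps $\C^d$ onto $\C^n$, so $\exp(E_tw)$ can be any
vector with no zero entry. Such vectors span $\C^n$. Those whose entries sum to zero
span a space of dimension $n-1$ (for $n\ge2$, take the vectors $\ones-n\delta_i$).
Since $E_t^\top$ is injective, the values of $N_t$ span $n$ dimensions, and its values
on $\{D_t=0\}$ span $n-1$ dimensions. As $|G|\le n-1$, we can therefore pick points
$w_t$, $t\in G\cup\{T\}$, one at a time and with $w_T$ last, so that $D_t(w_t)=0$ for
$t\in G$ and each $N_t(w_t)$ lies outside the span of the earlier ones.

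Consider the affine space
$\mathcal K=\{K\in\C^{d\times\dhead}:Kq_t=w_t\text{ for all }t\in G\}$, on which
$D_t(Kq_t)=0$ for all $t\in G$. By \eqref{eq:free}, it is nonempty, and for each
$t\notin G$ the vector $Kq_t$ takes every value in $\C^d$ as $K$ ranges over it.
Taking $Kq_t=0$ gives $D_t(Kq_t)=n\ne0$. Taking $Kq_T=w_T$ makes some maximal minor
of the vectors in (ii) nonzero. By Lemma~\ref{lem:entire}, applied in affine
coordinates on $\mathcal K$, a single $K\in\mathcal K$ makes this minor and all the
$D_t(Kq_t)$, $t\notin G$, nonzero.
\end{proof}

\noindent$\bullet$~\emph{Sub-step 1.C. Clear the denominators.}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Multiply each row of $Z$ by the product of its $H$ denominators. In the resulting
matrix $\widetilde Z$, block $h$ of row $t$ is
\[
N_t(K_hq_t)^\top\prod_{g\ne h}D_t(K_gq_t).
\]
These entries are entire functions of $K_1,\dots,K_H$. For real keys the denominators
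are positive, so $\rank\widetilde Z=\rank Z$. By Lemma~\ref{lem:entire}, applied to a
$T\times T$ minor, it is enough to find \emph{complex} keys for which the rows of
$\widetilde Z$ are independent.

Split $[T-1]$ into consecutive groups $G_1,\dots,G_H$, possibly empty, each of size
at most $r-1$. Let $K_h$ be given by Claim~\ref{clm:head} for $G_h$. By (i), the
product $\prod_{g\ne h}D_t(K_gq_t)$ is nonzero exactly when $t\in G_h\cup\{T\}$.
Hence
\[
\widetilde Z=
\begin{bmatrix}
B_1&&0\\
&\ddots&\\
0&&B_H\\
b_1^\top&\cdots&b_H^\top
\end{bmatrix},
\]
where the rows of $[B_h;b_h^\top]$ are nonzero multiples of $N_t(K_hq_t)^\top$,
$t\in G_h\cup\{T\}$. These are independent by (ii). Reading a linear relation among
the rows of $\widetilde Z$ in block $h$ thus shows that its coefficients vanish on
$G_h\cup\{T\}$. These sets cover $[T]$, so the relation is trivial.
\end{proof}

\noindent\emph{Step 2. Solving for the labels.}
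Take the real weights of Proposition~\ref{prop:rank}. Since $Z$ has full row rank,
there are $U_1,\dots,U_H\in\R^{d\times\dout}$ with
$Z[U_1;\dots;U_H]=[y_1^\top;\dots;y_T^\top]$. Set
\[
V_h=U_hI_{\dout\times d_v},\qquad
W_O=[I_{d_v\times d};\dots;I_{d_v\times d}],\qquad
W_D=I_{d\times\dout}.
\]
Because $d,d_v\ge\dout$, the product
$I_{\dout\times d_v}I_{d_v\times d}I_{d\times\dout}$ is the identity. So \eqref{eq:y}
gives $\hat y_t=\sum_hU_h^\top z_{t,h}=y_t$ for every $t$, which proves
Theorem~\ref{thm:main}.\qed

\begin{remark}[Random key and query weights]\label{rem:generic}
By Proposition~\ref{prop:rank}, some $T\times T$ minor of $Z$ is a real analytic
function of $(K_h,Q_h)_{h\in[H]}$ that is not identically zero. The zero set of such a
function on $\R^m$ has Lebesgue measure zero \citep{mityagin}. So Step~2 succeeds for
almost every choice of key and query weights, and in particular with probability one
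for independent Gaussian entries.
\end{remark}

\begin{remark}[Variants]
The two variants of the theorem in \citet{mahdavi} follow as well. If the queries are
only known to have Kruskal rank at least $k$, where $1\le k<n$, the proof applies
with $r=\min(k,\dhead)$. A skip connection adds $W_D^\top e_t$ to $\hat y_t$; since our
$W_D$ does not depend on the labels, it suffices to fit $y_t-W_D^\top e_t$.
\end{remark}

\subsection{Comparison with the original proof}\label{sec:compare}

The reduction to the rank of $Z$ and all of Step~2 are due to \citet{mahdavi}. So are
the allocation of $r-1$ examples per head, the observation that a head's logits can be
prescribed on $r$ examples, and the one-at-a-time choice of independent vectors.

The proofs differ in their treatment of interference, which is most of the original
argument. That argument inducts on $H$, with a separate base case. Each step selects
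dependent rows, eliminates them, and applies a block rank inequality (their Lemma~1).
The elimination leaves a term that depends on the weights being tuned. To freeze it,
they construct a rank-one direction that vanishes on the chosen examples and breaks
all ties among the logits of each other example (their Lemma~3), and pass to the
limit along it (their Lemma~4). They return to finite weights through a norm estimate
and Weyl's singular value inequality (their Lemma~5).

In Sub-step~1.C the off-diagonal blocks are zero, so there is nothing to eliminate,
freeze or estimate. All heads are treated alike and chosen independently of one
another, and Lemma~\ref{lem:entire} is the only analytic input. The count also has a
direct explanation. At a pole the unnormalized attention weights sum to zero, which
costs one of the $n$ context dimensions. One of the $r$ prescriptions in
\eqref{eq:free} is held back to keep the other examples away from poles. The last
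example is at no pole and uses the leftover dimension, which gives the $+1$.

\section{Conclusion and Discussion}

The bound $H(\min(n,\dhead)-1)+1$ follows from evaluating one matrix at one complex
point. That point only certifies that a minor is nonzero. Unlike the construction of
\citet{mahdavi}, it does not describe the attention patterns of a real memorizing
layer, and so it says nothing about the saturation they observe in trained models.
Real memorizing weights are nonetheless easy to obtain: by Remark~\ref{rem:generic},
one samples the keys and queries and solves a linear system. Our argument does not
bound the condition number of that system, and it would be interesting to do so under
quantitative versions of the two assumptions.

\end{document}
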